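\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}
\newtheorem{example}{\bf Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tp}{{\sf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sym}{sym}

\title{On the Optimal Restricted Isometry Order of Centered and
Projected Self Khatri-Rao Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fengler and Jung proved that the centered self Khatri-Rao (KR) product
of a random $n\times N$ matrix has the restricted isometry property
(RIP) of order $n^2/L^2$, where $L=\log(eN/n^2)$. Unstructured matrices
with $n^2$ rows reach the order $n^2/L$. We ask whether a better matrix
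or a better centering can close this gap, for a fixed RIP constant and
up to constant factors. For $n^2\le N\le e^n$ we show that no matrix,
random or not, improves on $n^2/L^2$ after centering. If the columns
have unit norm and centering is replaced by any linear map of squared
norm $\kappa$, the order is at most $\min\{\kappa,L\}\,n^2/L^2$. Our
main result is that this bound is attained for every $\kappa\ge4$ when
$n$ is large and $n^2\le N\le n^{2+1/200}$. In this range a rescaled
orthogonal projection of a designed KR product therefore has RIP of the
optimal order $n^2/L$. For superpolynomial $N\le e^n$ we prove that no
matrix and no linear map can achieve this order.
\end{abstract}

\section{Introduction}
Covariance matching problems, such as activity detection in massive MIMO
\cite{FHJC}, ask for a sparse vector $x\in\RR^N$ given a noisy
observation of $\sum_jx_ja_ja_j^\tp$. The vectors $a_j\in\RR^n$ are
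known, and often they are pilot sequences which the designer may choose.
With $A=(a_1|\dots|a_N)$, the measurement matrix is the self Khatri-Rao
(KR) product $A\odot A\in\RR^{n^2\times N}$, whose columns are the
vectorized matrices $a_ja_j^\tp$.

The RIP constant $\delta_s(\Phi)$ of a matrix $\Phi$ with $N\ge s$
columns is the least $\delta$ such that
\begin{equation}
 (1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2
\end{equation}
for all $s$-sparse $x$. A small RIP constant gives stable and robust
recovery by convex, greedy and thresholding methods. For fixed $\delta$,
a number of rows of order $s\log(eN/s)$ is necessary, and it suffices
for Gaussian matrices \cite{FR}. With $n^2\le N$ rows the benchmark is
thus $s\asymp n^2/L$, where throughout
\begin{equation}
 L:=\log(eN/n^2).
\end{equation}

Khanna and Murthy \cite{KM} obtained RIP of order $n/\log N$ for the KR
product of a sub-Gaussian matrix. Fengler and Jung \cite{FJ} showed that
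centering the columns raises the order to $n^2/L^2$, for spherical
columns and, if $n\gtrsim\log N$, for iid sub-Gaussian entries. The same
order appears in the later work \cite{FHJC,JJ,WLWY} on complex
ensembles. The second logarithm comes from a theorem of Adamczak et
al.\ \cite{ALPT} on independent sub-exponential columns. They showed that
it is needed for iid exponential entries, see also \cite{DLR}, but this
does not say what a well chosen $A$ can do. Nor do the sharp results on
KR sketches \cite{BM,DHWZ}, which concern rank-one \emph{rows} with a
prescribed distribution. Identifiability of nonnegative vectors needs no
logarithm at all, see \cite{ZJC}. We know of no earlier RIP order above
$n^2/L^2$ for a linear image of a KR product, and of no earlier RIP
limit below $n^2/L$ stated for all $A$.

In this work we optimize over both the matrix and the centering. More
precisely, let $A$ have unit columns, let $T$ be a linear map from
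$\RR^{n\times n}$ to a Euclidean space, and put
\begin{equation}
 \Phi=T(A\odot A),\qquad \Phi_j=T(a_ja_j^\tp).
\end{equation}
The map $T$ may depend on $A$. It can be applied to the observation
before decoding, and $\|T\|^2$ is the largest factor by which it
amplifies the noise energy. Let $s_\delta(n,N,\kappa)$ be the largest $s$
such that $\delta_s(\Phi)\le\delta$ for some $A$ and some $T$ with
$\|T\|^2\le\kappa$. For fixed $\delta\in(0,1)$ we prove the following.
\begin{enumerate}
\item Let $n^2\le N\le e^n$. A centered KR product has RIP order
$O(n^2/L^2)$, whatever the matrix $A$ and whatever fixed matrix is
subtracted (Corollary~\ref{cor:center}). So the order in \cite{FJ} is
optimal among all matrices.
\item Let $n$ be large, $n^2\le N\le n^{2+1/200}$ and $\kappa\ge4$. Then
\begin{equation}\label{eq:main}
 s_\delta(n,N,\kappa)\asymp\min\{\kappa,L\}\,\frac{n^2}{L^2}
\end{equation}
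(Corollary~\ref{cor:main}). Here the second logarithm \emph{can} be
removed, and a noise gain of order $L$ is necessary and sufficient for
this. The upper bound in \eqref{eq:main} holds for all $n^2\le N\le e^n$.
\item Let $n^{50}\le N\le e^n$. Then, however large $\kappa$ is,
\begin{equation}\label{eq:super}
 s_\delta(n,N,\kappa)\lesssim\frac{n^2\log(en/\log N)}{\log^2N}
\end{equation}
(Theorem~\ref{thm:super}). This is $o(n^2/L)$ if
$\log N/\log n\to\infty$, so \eqref{eq:main} cannot extend to
superpolynomial $N$.
\end{enumerate}

The construction behind \eqref{eq:main} rests on the following idea. The
second logarithm is caused by the rank-one structure, and random
matrices of rank $k\asymp L$ would avoid it. Such a matrix is hidden in
the rank-one matrix
\begin{equation}
 \Big(\sum_{l=1}^kb_l\Big)\Big(\sum_{l=1}^kc_l\Big)^\tp
 =\sum_{l}b_lc_l^\tp+\sum_{l\ne l'}b_lc_{l'}^\tp .
\end{equation}
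We let different columns share their summands in such a way that each
cross term $b_lc_{l'}^\tp$ is repeated in many columns, while no term
$b_lc_l^\tp$ is ever repeated. The cross terms of all $N$ columns then
span only $o(n^2)$ dimensions and can be projected away. This is
similar in spirit to interference alignment \cite{CJ}, and the sharing
pattern is a system of set pairs of the kind studied by Bollob\'as
\cite{Bol}.

\begin{example}[Centering]
For unit columns, subtracting $I_n/n$ is the orthogonal projection $P$
onto the traceless matrices. The map $T=\sqrt\kappa P$ with
$\kappa=n/(n-1)$ restores unit norm. This is the setting of \cite{FJ}
for spherical and Rademacher columns.
\end{example}

\begin{example}[General Projections]
Let $T=\sqrt\kappa P$ with any orthogonal projection $P$. RIP forces $P$
to keep a fraction of about $1/\kappa$ of the energy of each column.
Deleting the diagonal, as in \cite{JJ}, has $\kappa\approx1$ for
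delocalized columns. By \eqref{eq:main}, a projection which reaches the
order $n^2/L$ has to discard all but a fraction $O(1/L)$ of the energy.
\end{example}

\section{RIP Orders for Centered and Projected KR Products}
We identify matrices with vectors through the Frobenius inner product.
The operator norm is $\|\cdot\|$ and the Frobenius norm is
$\|\cdot\|_F$. The letter $C$ denotes universal constants, and
\begin{equation}
 L_s:=\log(eN/s).
\end{equation}
If $\Phi$ has rank at most $n^2$ and $\delta_s(\Phi)<1$, then $s\le n^2$
and hence $L_s\ge L$.

\subsection{A Limit for Arbitrary Columns $a_j$}
The first bound comes from averaging over spherical caps, a standard
device in coding theory. We prove it for tensors of any order $d$.

\begin{theorem}\label{thm:cap}
Let $1\le s\le N\le e^n$. Let $T$ be a linear map on
$(\RR^n)^{\otimes d}$ with $\|T\|^2\le\kappa$, and let $\Phi$ have columns
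\[
 X_j=T(a_{j,1}\otimes\dots\otimes a_{j,d}),\qquad\|a_{j,i}\|_2\le1.
\]
If $\delta_s(\Phi)\le\delta<1$, then
\begin{equation}\label{eq:cap}
 sL_s^d\le\frac{8(6d)^d}{(1-\delta)^2}\,\kappa\,n^d.
\end{equation}
\end{theorem}

\begin{proof}
The RIP gives $s\le n^d$, $\kappa\ge1-\delta$ and $a_{j,i}\ne0$. So
\eqref{eq:cap} holds if $L_s<6d$. Assume $L_s\ge6d$ and put
$\theta=L_s/(2d)\le n$.

Let $u$ be uniform on the unit sphere. For a unit vector $a$ consider
the event $\mathcal C(a)=\{\ip ua\ge\sqrt{\theta/(3n)}\}$ and its
probability $p$. Write $u=\gamma/\|\gamma\|_2$ with $\gamma$ standard
Gaussian, in coordinates where $a$ is the first basis vector. The event
occurs if $\gamma_1\ge\sqrt\theta$ and $\sum_{i\ge2}\gamma_i^2\le2n$.
By Markov's inequality and $(\sqrt\theta+y)^2/2\le\theta+y^2$,
\[
 p\ge\frac12\cdot\frac{e^{-\theta}}{\sqrt{2\pi}}
 \int_0^\infty e^{-y^2}dy\ge\frac{e^{-\theta}}6 .
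\]
Hence $Np^d/s\ge e^{L_s/2-1}6^{-d}\ge1$. By rotation invariance,
$\EE[u1_{\mathcal C(a)}]=p\alpha a$ for some
$\alpha\ge\sqrt{\theta/(3n)}$.

Take independent copies $u_1,\dots,u_d$ of $u$ and set
$Y=T(u_1\otimes\dots\otimes u_d)$. Let $J$ be the set of $j$ such that,
for every $i$, $u_i$ lies in the cap around $a_{j,i}/\|a_{j,i}\|_2$. By
multilinearity,
\begin{equation}\label{eq:caplow}
 \EE\sum_{j\in J}\ip Y{X_j}
 =\sum_{j=1}^N\frac{(p\alpha)^d\|X_j\|_2^2}{\prod_i\|a_{j,i}\|_2}
 \ge(1-\delta)N(p\alpha)^d.
\end{equation}
Now split $J$ into at most $|J|/s+1$ groups of size at most $s$. The
columns of a group sum to a vector of norm at most $\sqrt{2s}$, and
$\|Y\|_2\le\sqrt\kappa$. The left side of \eqref{eq:caplow} is therefore
at most
\[
 \sqrt{2\kappa/s}\,(Np^d+s)\le2\sqrt{2\kappa/s}\,Np^d.
\]
Thus $s\alpha^{2d}\le8\kappa/(1-\delta)^2$, and
$\alpha^2\ge L_s/(6dn)$ gives \eqref{eq:cap}.
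\end{proof}

\begin{corollary}\label{cor:upper}
For $n^2\le N\le e^n$ and $0<\delta<1$,
\[
 s_\delta(n,N,\kappa)\le\frac C{(1-\delta)^2}
 \min\{\kappa,L\}\frac{n^2}{L^2}.
\]
\end{corollary}

\begin{proof}
The bound with $\kappa$ is the case $d=2$. The bound with $L$ is the
classical one, and it follows from the case $d=1$ in dimension $n^2$.
Indeed, the columns lie in a space of dimension at most $n^2$ and have
norm at most $\sqrt2$, so we may take $\sqrt2$ times the identity as the
map.
\end{proof}

For centering no assumption on the column norms is needed.

\begin{corollary}\label{cor:center}
Let $n^2\le N\le e^n$. Let $A\in\RR^{n\times N}$,
$B\in\RR^{n\times n}$ and $c\in\RR$ be arbitrary, and let $\Phi$ have
columns $X_j=c(a_ja_j^\tp-B)$. If $\delta_s(\Phi)\le\delta<1$, then
\[
 s\le\frac C{(1-\delta)^2}\,\frac{n^2}{L^2}.
\]
\end{corollary}

\begin{proof}
We may take $c=1$. With $\sym(W)=(W+W^\tp)/2$, $p_j=a_j+a_1$ and
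$q_j=a_j-a_1$ we have $X_j=X_1+\sym(p_jq_j^\tp)$. Moreover,
\[
 \|p_j\|_2\|q_j\|_2\le\sqrt2\,\|\sym(p_jq_j^\tp)\|_F\le4,
\]
because all columns have norm at most $\sqrt2$. Without changing
$p_jq_j^\tp$ we may thus assume $\|p_j\|_2,\|q_j\|_2\le2$. For an
$(n+1)\times(n+1)$ matrix $W$ with upper left $n\times n$ block $W'$, put
\[
 T(W)=5\big(\sym(W')+W_{n+1,n+1}X_1\big).
\]
Then $\|T\|^2\le75$, and $X_j$ is the image of the tensor product of
$(p_j,1)/\sqrt5$ and $(q_j,1)/\sqrt5$. Apply Theorem~\ref{thm:cap} with
$d=2$ in dimension $n+1$.
\end{proof}

\subsection{RIP for Independent Blocks of Columns}
Our construction has dependent columns, and we need to gain from their
rank. The theorem of \cite{ALPT} covers neither point, so we prove a
substitute. We use four standard facts. In the first two, $U$ is an
$n\times r$ matrix with iid $\mathcal N(0,1/n)$ entries.
\begin{itemize}
\item[(F1)] If $r\le n$, all singular values of $U$ are within
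$(\sqrt r+t)/\sqrt n$ of $1$ with probability at least $1-2e^{-t^2/2}$
\cite[Ch.~9]{FR}.
\item[(F2)] For fixed $M$, $\EE\|UM\|\le\|M\|+\|M\|_F/\sqrt n$. If $f$ is
$\beta$-Lipschitz in the Frobenius norm, then
$\PP(f(U)>\EE f(U)+t)\le e^{-nt^2/(2\beta^2)}$ \cite[Sec.~10]{HMT}.
\item[(F3)] For weights $w_i\ge0$ and independent standard Gaussians
$\gamma_i$, with probability at least $1-2e^{-t}$,
$|\sum_iw_i(\gamma_i^2-1)|\le2\|w\|_2\sqrt t+2\|w\|_\infty t$
\cite[Lemma~1]{LM}.
\item[(F4)] The $n\times n$ matrices of rank at most $\rho$ and unit
Frobenius norm have a $\frac14$-net with at most $36^{(2n+1)\rho}$
elements \cite[Lemma~3.1]{CP}.
\end{itemize}
Below, $o(1)$ denotes a quantity bounded by a function of $n$ alone
which tends to zero.

\begin{theorem}\label{thm:blocks}
Let $r\le n^{1/20}$ and $G\le n^3$. Let $U_g,V_g$, $g=1,\dots,G$, be
independent $n\times r$ matrices with iid $\mathcal N(0,1/n)$ entries.
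Let $I$ be the disjoint union of $I_1$ and $I_2$, with $|I_1|=N\ge n$.
Assign to each $j\in I$ a block $g(j)$ and a fixed matrix
$M_j\in\RR^{r\times r}$, such that the matrices of each block are
orthonormal. Let $\Psi$ have columns
\[
 X_j=U_{g(j)}M_jV_{g(j)}^\tp,\qquad j\in I.
\]
Suppose that $1\le s\le N$, $|I_2|\le s$, $1\le k\le L_s$,
$\|M_j\|^2\le1/k$ for $j\in I_1$, and
\[
 \eps:=\sqrt{\frac sk}\,\frac{L_s}n\le1.
\]
Let $\Sigma$ be the set of $x\in\RR^I$ with at most $s$ nonzero entries
in $I_1$. Then with probability $1-o(1)$, for all $x\in\Sigma$,
\begin{equation}\label{eq:blocks}
 \big|\|\Psi x\|_F^2-\|x\|_2^2\big|\le(C\eps+o(1))\|x\|_2^2.
\end{equation}
\end{theorem}

The proof splits a vector into a heavy and a light part, as is common
in random matrix theory \cite{FKS,ALPT}. The image of the light part is
split once more, into a part of low rank and a flat part.

\begin{proof}
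Let $n$ be large. Note that $sL_s\le\eps^2n^2\le n^2$. Put
\[
 \beta=n^{-3/4},\quad w=n^{1/8},\quad p=n^{5/3},\quad
 \rho=\lceil n^{3/5}\rceil.
\]
Write $x_g$ for the restriction of $x$ to block $g$, and
$M_g(x)=\sum_{g(j)=g}x_jM_j$. Then $\|M_g(x)\|_F=\|x_g\|_2$, and a block
contains at most $r^2\le n^{1/10}$ indices. By (F1), with probability
$1-o(1)$,
\begin{equation}\label{eq:iso}
 \text{all singular values of all $U_g,V_g$ are }1+o(1).
\end{equation}
We intersect with this event at the end and never condition on it.

Let $\Theta\in\RR^{n\times n}$ and $M\in\RR^{r\times r}$ be fixed, of unit
Frobenius norm, with singular values $\theta_a$ and $m_b$. By rotation
invariance, $n\ip\Theta{U_gMV_g^\tp}$ is distributed as
$\sum_{a,b}\theta_am_b\gamma_{ab}\gamma'_{ab}$ with independent standard
Gaussians. It has variance one, and for $|\mu|\le1/(2\|M\|)$,
\begin{equation}\label{eq:mgf}
 \EE e^{\mu n\ip\Theta{U_gMV_g^\tp}}
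 =\prod_{a,b}(1-\mu^2\theta_a^2m_b^2)^{-1/2}\le e^{\mu^2}.
\end{equation}

\emph{Step 1: Rounding.}
Let $\mathcal Z$ be the set of $z\in\Sigma$ with entries in
$(2s)^{-1/2}\mathbb Z$ and $\|z\|_2\le2$. The integer vector
$\sqrt{2s}\,z$ has at most $2s$ nonzero entries and $\ell_1$-norm at most
$4s$. Hence
\[
 |\mathcal Z|\le\binom Ns2^{2s}\binom{6s}{2s}\le e^{7sL_s}.
\]
The form $q(x)=\sum_{i\ne j}x_ix_j\ip{X_i}{X_j}$ is affine in each
coordinate. So the coordinates of a unit vector $x\in\Sigma$ can be
rounded one by one, up or down, to obtain $z\in\mathcal Z$ with
$|q(z)|\ge|q(x)|$. By \eqref{eq:iso},
$q(x)=\|\Psi x\|_F^2-\|x\|_2^2+o(1)$ whenever $\|x\|_2\le2$. It
therefore suffices to show
\begin{equation}\label{eq:goal}
 \big|\|\Psi z\|_F^2-\|z\|_2^2\big|\le C\eps+o(1),\qquad z\in\mathcal Z.
\end{equation}

Write $z=z'+y$, where the heavy part $z'$ consists of the blocks with
$\|z_g\|_2>\beta$. There are at most $4\beta^{-2}$ such blocks, and their
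norms sum to at most $4/\beta$. Call a pair $(g,z_g)$ with
$z\in\mathcal Z$ and $z_g\ne0$ a \emph{letter}. There are at most
$n^3(7n)^{r^2}\le e^w-1$ letters, and hence at most
\begin{equation}\label{eq:heads}
 \exp(4w\beta^{-2})=\exp(4n^{13/8})
\end{equation}
heavy parts. The light part $y$ belongs to
\[
 \mathcal Y=\{y\in\Sigma:\|y\|_2\le2,\ \max_g\|y_g\|_2\le\beta\}.
\]

\emph{Step 2: The heavy part.}
Fix a sequence of letters $(g_i,z_{g_i})$ with distinct blocks. Put
$S_i=\sum_{l\le i}\Psi z_{g_l}$ and
\[
 \xi_i=\frac{\ip{S_{i-1}}{\Psi z_{g_i}}}
 {\|S_{i-1}\|_F\|z_{g_i}\|_2},
\]
with $\xi_i=0$ if $S_{i-1}=0$. Given the earlier blocks, \eqref{eq:mgf}
shows that $e^{n|\xi_i|/2}$ has mean at most $2e^{1/4}<e$. Therefore
$\sum_{l\le i}|\xi_l|\le6wi/n$ except with probability $e^{i-3wi}$.
There are at most $e^{wi}$ sequences of length $i$. So with probability
$1-o(1)$ this bound holds for all sequences of all lengths.

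List the blocks of $z'$ by decreasing norm. Summation by parts gives
\[
 \sum_i\|z_{g_i}\|_2|\xi_i|\le\frac{6w}n\sum_i\|z_{g_i}\|_2
 \le24n^{-1/8}.
\]
Expanding the square, we get for every $i$
\[
 \Big|\|S_i\|_F^2-\sum_{l\le i}\|\Psi z_{g_l}\|_F^2\Big|
 \le48n^{-1/8}\max_l\|S_l\|_F.
\]
With \eqref{eq:iso} this first yields $\max_l\|S_l\|_F\le3$, and then
\begin{equation}\label{eq:heavy}
 \|\Psi z'\|_F^2=\|z'\|_2^2+o(1).
\end{equation}

\emph{Step 3: A single test matrix.}
Fix $\Theta$ with $\|\Theta\|_F=1$ and a set $J$ of blocks. We claim that,
except on an event of probability at most $4e^{-p}$ which involves only
the blocks in $J$,
\begin{equation}\label{eq:test}
 |\ip\Theta{\Psi y}|\le16\eps+o(1)
\end{equation}
for all $y\in\mathcal Y$ supported in these blocks.

Let $\lambda=4L_s/(n\sqrt k)$. Put
$\zeta_j=(|\ip\Theta{X_j}|-\lambda)_+$ for $j\in I_1$ and
$\zeta_j=|\ip\Theta{X_j}|$ for $j\in I_2$. The variables
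$W_g=\|\zeta_g\|_2$ are independent. With $\tau=4w/n$, and sums running
over $g\in J$,
\begin{align}
 |\ip\Theta{\Psi y}|&\le2\lambda\sqrt s+\sum_g\|y_g\|_2W_g\notag\\
 &\le8\eps+2\Big(\sum_g\min\{W_g,\tau\}^2\Big)^{1/2}\notag\\
 &\qquad+\beta\sum_g(W_g-\tau)_+.\label{eq:split}
\end{align}
For $j\in I_1$, \eqref{eq:mgf} with $\mu=\pm\sqrt k/2$ gives
\[
 \PP(n\zeta_j>v)\le2e^{k/4-2L_s-v\sqrt k/2},\qquad v>0.
\]
Hence $n^2\EE\zeta_j^2\le16e^{-L_s}\le6s/N$. For $j\in I_2$ we have
$n^2\EE\zeta_j^2=1$. Together,
$\sum_g\EE W_g^2\le7s/n^2\le7\eps^2$. As $e^v\le1+2v$ on $[0,1]$,
\[
 \EE\exp\Big(\tau^{-2}\sum_g\min\{W_g,\tau\}^2\Big)
 \le e^{14\eps^2/\tau^2}.
\]
So, except with probability $e^{-p}$, the first sum in \eqref{eq:split}
is at most $14\eps^2+p\tau^2=14\eps^2+16n^{-1/12}$.

Next, $W_g\le\|U_g^\tp\Theta V_g\|_F$. This is at most twice the maximum
of $\ip\Theta{U_gMV_g^\tp}$ over a $\frac12$-net of the unit sphere of
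$\RR^{r\times r}$, which can be chosen with at most $5^{r^2}$ points. By
\eqref{eq:mgf} with $\mu=1/2$,
\[
 \EE e^{n(W_g-\tau)_+/4}\le1+5^{r^2}e^{1/4-w}\le1+n^{-3}.
\]
Since $G\le n^3$, the last term of \eqref{eq:split} is at most
$4\beta p/n=4n^{-1/12}$ except with probability $e^{1-p}$. This proves
\eqref{eq:test}, because $8+2\sqrt{14}<16$.

\emph{Step 4: Two union bounds.}
For each heavy part $z'$, condition on its blocks. If $\Psi z'\ne0$,
apply Step 3 to $\Theta=\Psi z'/\|\Psi z'\|_F$ and the remaining blocks.
By \eqref{eq:heads} and $13/8<5/3$, with probability $1-o(1)$,
\begin{equation}\label{eq:cross}
 |\ip{\Psi z'}{\Psi y}|\le48\eps+o(1)
 \quad\text{for all }z=z'+y\in\mathcal Z.
\end{equation}

Let $\|W\|_{(\rho)}$ be the Euclidean norm of the $\rho$ largest singular
values of $W$. It equals the maximum of $\ip\Theta W$ over all $\Theta$
of rank at most $\rho$ with $\|\Theta\|_F=1$. Passing to the net in (F4)
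changes this maximum by at most
$\frac14\|W\|_{(2\rho)}\le\frac12\|W\|_{(\rho)}$. The net has
$\exp(O(n^{8/5}))$ elements and $8/5<5/3$. So Step 3 also gives, with
probability $1-o(1)$,
\begin{equation}\label{eq:lowrank}
 \|\Psi y\|_{(\rho)}\le32\eps+o(1)\quad\text{for all }y\in\mathcal Y.
\end{equation}

\emph{Step 5: The light part.}
Fix a light part $y$. Let $U=(U_1|\dots|U_G)$ and $V=(V_1|\dots|V_G)$,
and let $M$ be block diagonal with blocks $M_g(y)$. Then
\[
 \Psi y=ZV^\tp,\quad Z=UM,\quad\|M\|_F\le2,\quad\|M\|\le\beta.
\]
By (F2), $\EE\|Z\|_{(\rho)}\le\sqrt\rho\,\EE\|Z\|\le3\sqrt{\rho/n}$. As
$\|UM\|_{(\rho)}$ is $\beta$-Lipschitz in $U$, we obtain
\begin{equation}\label{eq:kyfan}
 \|Z\|_{(\rho)}\le4\sqrt{\rho/n}
\end{equation}
except with probability
$e^{-\rho/(2\beta^2)}\le\exp(-n^{21/10}/2)$.

Condition on a $U$ satisfying \eqref{eq:kyfan}. Let $\Pi$ project onto
the $\rho$ leading left singular vectors of $Z$, and put
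$Z_0=(I_n-\Pi)Z$. Then $\|Z_0\|\le4/\sqrt n$. As a function of $V$,
$\|Z_0V^\tp\|_F^2$ is a weighted sum of $n^2$ independent squared
standard Gaussians. Its mean is $\|Z_0\|_F^2$ and its weights are at
most $16/n^2$. By (F3) with $t=8sL_s\le8\eps^2n^2$,
\begin{equation}\label{eq:flat}
 \big|\|Z_0V^\tp\|_F^2-\|Z_0\|_F^2\big|\le C\eps
\end{equation}
except with probability $2e^{-8sL_s}$.

There are at most $e^{7sL_s}\le e^{7n^2}$ light parts, and
$sL_s\ge\log N\ge\log n$. So \eqref{eq:kyfan} and \eqref{eq:flat} hold for
all of them with probability $1-o(1)$. By \eqref{eq:iso} and
\eqref{eq:kyfan},
\[
 \|Z_0\|_F^2=\|Z\|_F^2-\|Z\|_{(\rho)}^2=\|y\|_2^2+o(1).
\]
Also $\|\Psi y\|_F^2=\|Z_0V^\tp\|_F^2+\|\Pi\Psi y\|_F^2$, where
$\|\Pi\Psi y\|_F\le\|\Psi y\|_{(\rho)}$. With \eqref{eq:lowrank} and
\eqref{eq:flat} this gives
\[
 \big|\|\Psi y\|_F^2-\|y\|_2^2\big|\le C\eps+o(1).
\]
Combining this with \eqref{eq:heavy} and \eqref{eq:cross} proves
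\eqref{eq:goal}.
\end{proof}

\subsection{The Case of Aligned Cross Terms}
We now apply Theorem~\ref{thm:blocks} with the wanted rank-$k$ matrices
indexed by $I_1$ and the cross terms indexed by $I_2$.

\begin{theorem}\label{thm:construction}
For every $\delta\in(0,1)$ there are $c_\delta>0$ and $n_\delta$ with the
following property. Let $n\ge n_\delta$ and $n^2\le N\le n^{2+1/200}$, and
let $k$ be an integer with $1\le k\le L$. Then there are
$A\in\RR^{n\times N}$ with unit columns and an orthogonal projection $P$
on $\RR^{n\times n}$ such that
\[
 \delta_s\big(2\sqrt k\,P(A\odot A)\big)\le\delta
 \quad\text{for all }s\le c_\delta\,\frac{kn^2}{L^2}.
\]
\end{theorem}

\begin{proof}
Let $n_1=\lfloor n/2\rfloor$, and let $h$ be the largest power of two with
$2^h\le n_1^{1/20}$. Then $2^h>n_1^{1/40}$. For large $n$ we have
\[
 k\le L\le1+\tfrac1{200}\log n\le h-1.
\]

\emph{The pattern.}
Identify $\{1,\dots,h\}$ with a vector space over $\mathbb F_2$. Choose $k$
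distinct nonzero linear forms on it, and let $H_l$ be the set where the
$l$-th form equals one. Any two of these forms are linearly independent,
so
\begin{equation}\label{eq:sets}
 |H_l|=h/2,\qquad|H_{l'}\setminus H_l|=h/4\quad(l\ne l').
\end{equation}
Put $r=k2^{h/2}\le2^h\le n_1^{1/20}$. Label the standard basis of $\RR^r$
by pairs consisting of an index $l\le k$ and a binary string on $H_l$.
For $\omega\in\{0,1\}^h$ let $e_l(\omega)$ be the basis vector with label
$(l,\omega|_{H_l})$. Define $f_l(\omega)$ in the same way from a second
labeling, with the complement of $H_l$ in place of $H_l$. Set
\[
 u(\omega)=\frac1{\sqrt k}\sum_le_l(\omega),\qquad
 v(\omega)=\frac1{\sqrt k}\sum_lf_l(\omega),
\]
and $M(\omega)=k^{-1/2}\sum_le_l(\omega)f_l(\omega)^\tp$. Then $u(\omega)$
and $v(\omega)$ are unit vectors, and
\begin{equation}\label{eq:align}
 u(\omega)v(\omega)^\tp=\frac{M(\omega)}{\sqrt k}
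 +\frac1k\sum_{l\ne l'}e_l(\omega)f_{l'}(\omega)^\tp.
\end{equation}

For each $l$, the pair $(e_l(\omega),f_l(\omega))$ determines $\omega$.
Hence the $2^h$ matrices $M(\omega)$ have disjoint supports. They are
orthonormal, and $\|M(\omega)\|^2=1/k$. In contrast, the cross term
$e_l(\omega)f_{l'}(\omega)^\tp$ does not depend on the bits in
$H_{l'}\setminus H_l$. By \eqref{eq:sets}, at most $k^22^{3h/4}$ distinct
cross terms occur. They are matrix units lying outside the supports of
all $M(\omega)$. The distinct cross terms and the $M(\omega)$ thus form an
orthonormal system.

\emph{The random matrix.}
Take $G=\lceil N/2^h\rceil\le n_1^3$ blocks, with Gaussian matrices
$U_g,V_g$ as in Theorem~\ref{thm:blocks} in dimension $n_1$. Let $I_1$
consist of $N$ of the pairs $j=(g,\omega)$, with $M_j=M(\omega)$. Let
$I_2$ index the distinct cross terms of every block. Then
\[
 |I_2|\le2Nh^22^{-h/4}\le2h^2n^{2+1/200}n_1^{-1/160},
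\]
which is $o(n^2/\log^2n)$. Let $s=\lfloor\eta kn^2/L^2\rfloor$, with
$\eta\in(0,1)$ to be chosen depending on $\delta$ only. For large $n$ we
have $|I_2|\le s$ and $\eta n^2/(2L^2)\le s\le n^2$. It follows that
\[
 k\le L\le L_s\le L\big(3+\log(2/\eta)\big),
\]
and so
\[
 \eps=\sqrt{\frac sk}\,\frac{L_s}{n_1}
 \le3\sqrt\eta\,\big(3+\log(2/\eta)\big).
\]
Choose $\eta$ so small that $\eps\le1$ and $C\eps\le\delta/4$ in
\eqref{eq:blocks}. With probability $1-o(1)$, both \eqref{eq:iso} and
\begin{equation}\label{eq:joint}
 \big|\|\Psi x\|_F^2-\|x\|_2^2\big|\le\tfrac\delta2\|x\|_2^2,
 \qquad x\in\Sigma,
\end{equation}
hold. Fix such a realization.

\emph{The projection.}
Let $P_0$ be the orthogonal projection on $\RR^{n_1\times n_1}$ with
kernel $\operatorname{span}\{X_j:j\in I_2\}$. For $s$-sparse
$x\in\RR^{I_1}$,
\[
 \|P_0\Psi x\|_F^2=\min_{x'\in\RR^{I_2}}\|\Psi(x+x')\|_F^2.
\]
By \eqref{eq:joint} this lies between $(1-\delta/2)\|x\|_2^2$ and
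$(1+\delta/2)\|x\|_2^2$. So the columns $P_0X_j$, $j\in I_1$, have RIP
constant at most $\delta/2$ at order $s$.

For $j=(g,\omega)\in I_1$ put $b_j=U_gu(\omega)$, $c_j=V_gv(\omega)$ and
\[
 a_j=\frac{(b_j,c_j)}{(\|b_j\|_2^2+\|c_j\|_2^2)^{1/2}}\in\RR^n,
\]
with a zero appended if $n$ is odd. Let $P$ keep only the block in rows
$1,\dots,n_1$ and columns $n_1+1,\dots,2n_1$, and apply $P_0$ to that
block. This is an orthogonal projection. By \eqref{eq:align},
$P_0(b_jc_j^\tp)=k^{-1/2}P_0X_j$. The nonzero block of
$2\sqrt k\,P(a_ja_j^\tp)$ is therefore
\[
 \frac2{\|b_j\|_2^2+\|c_j\|_2^2}\,P_0X_j.
\]
By \eqref{eq:iso} the scalar factor is $1+o(1)$, uniformly in $j$. The
RIP constant is thus at most $\delta/2+o(1)\le\delta$, and the theorem
follows with $c_\delta=\eta$.
\end{proof}

\begin{corollary}\label{cor:main}
Fix $\delta\in(0,1)$. For $n\ge n_\delta$, $n^2\le N\le n^{2+1/200}$ and
$\kappa\ge4$, the relation \eqref{eq:main} holds with constants
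depending only on $\delta$.
\end{corollary}

\begin{proof}
Use Corollary~\ref{cor:upper}, and Theorem~\ref{thm:construction} with
$k=\lfloor\min\{\kappa/4,L\}\rfloor\ge\min\{\kappa,L\}/8$.
\end{proof}

\begin{remark}
Take $k=\lfloor L\rfloor$ and $\delta=1/2$ in
Theorem~\ref{thm:construction}. Suppose that we observe
$\sum_jx_ja_ja_j^\tp+E$ with $\|E\|_F\le\sigma$. Applying $2\sqrt kP$ and
then basis pursuit denoising gives, by \cite[Thm.~6.12]{FR}, an estimate
with
\[
 \|\hat x-x\|_2\le\frac C{\sqrt s}
 \min_{\|z\|_0\le s}\|x-z\|_1+C\sqrt L\,\sigma
\]
for all $x\in\RR^N$ and all $s\le cn^2/L$, where $c>0$ is universal.
\end{remark}

\subsection{Superpolynomially Many Columns}
The last bound puts no restriction on the norm of $T$. It combines the
rank estimate for entrywise powers of Welch \cite{Welch} and Alon
\cite{Alon} with the counting argument of K\H ov\'ari, S\'os and Tur\'an
\cite{KST}. The rank estimate alone gives \eqref{eq:super} with
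$\log^2(en/\log N)$ in the numerator, which excludes the order $n^2/L$
only if $\log N\gg\log^2n$. The extra ingredient is that RIP forces
sub-Gaussian tails on the entries of the Gram matrix.

\begin{theorem}\label{thm:super}
Let $n\ge2$ and $n^{50}\le N\le e^n$. Let $\Phi$ have columns
$X_j=Q(a_j)$, where the $a_j\in\RR^n$ are arbitrary and the coordinates
of $Q$ are polynomials of degree at most two. If
$\delta_s(\Phi)\le\delta<1$, then
\[
 s\le\frac C{(1-\delta)^2}\,\frac{n^2\log(en/\log N)}{\log^2N}.
\]
\end{theorem}

\begin{proof}
We may assume $s\ge2$. Counting dimensions gives
$s\le\binom{n+2}2\le n^3$. Let $\Gamma$ be the Gram matrix of the
normalized columns, and put $b=2/(1-\delta)$. By the RIP,
\begin{equation}\label{eq:sub}
 \|\Gamma_{S,S'}\|\le b\qquad\text{whenever }|S|,|S'|\le s.
\end{equation}
So each row has fewer than $s$ entries of modulus above $b/\sqrt s$.
Choose greedily a set $J$ of $N'\ge N/s$ indices with
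$|\Gamma_{ij}|\le b/\sqrt s$ for distinct $i,j\in J$. For $i,j$
independent and uniform in $J$, let $W=|\Gamma_{ij}|1_{\{i\ne j\}}$.

\emph{A large moment.}
Put $\Lambda=\log(en/\log N)\in[1,\log n]$ and
$t=\lfloor\log N/(50\Lambda)\rfloor\ge1$. Then
\begin{equation}\label{eq:R}
 R:=\binom{n+2t}{2t}\le(en/t)^{2t}\le N^{1/4}.
\end{equation}
The last inequality holds because $2t\log(en/t)$ increases with
$t\le n$ and is therefore at most $\frac1{25}(2+\log50)\log N$. Row $i$
of the matrix $(\Gamma_{ij}^t)_{i,j\in J}$ is $\|X_j\|_2^{-t}$ times a
polynomial of degree at most $2t$ in $a_j$. This symmetric matrix thus
has rank at most $R$, and its trace is $N'$. Cauchy-Schwarz for its
eigenvalues gives $N'^2\le R(N'+N'^2\,\EE W^{2t})$, that is,
\begin{equation}\label{eq:welch}
 \EE W^{2t}\ge1/R-1/N'.
\end{equation}

\emph{A light tail.}
Let $2b/s\le u\le b/\sqrt s$ and $\nu=\lfloor b^2/(su^2)\rfloor+1$. Then
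$\nu\le s$ and $\nu\le2b^2/(su^2)$. Fix $\nu$ distinct rows and a sign
for each of them. Fewer than $s$ columns can have entries of these signs
and of modulus at least $u$ in all these rows. Otherwise a submatrix
would have norm at least $u\sqrt{\nu s}>b$, contradicting
\eqref{eq:sub}.

Let $d_j$ be the number of $i\in J\setminus\{j\}$ with
$|\Gamma_{ij}|\ge u$. Counting ordered $\nu$-tuples of rows, we get
\[
 \sum_{j\in J}(d_j-\nu)_+^\nu\le s(2N')^\nu.
\]
By Jensen's inequality and $N'/s\ge\sqrt N$,
\[
 \PP(W\ge u)\le\frac\nu{N'}+2\Big(\frac s{N'}\Big)^{1/\nu}
 \le\frac s{N'}+2e^{-u^2/v^2},
\]
where $v^2=4b^2/(s\log N)$. The final bound is trivially true for
$u>b/\sqrt s$, so it holds for all $u\ge2b/s$. Since $W\le1$, integration
gives
\begin{equation}\label{eq:moment}
 \EE W^{2t}\le(2b/s)^{2t}+s/N'+2\,t!\,v^{2t}.
\end{equation}

\emph{Comparison.}
By \eqref{eq:R}, $(s+1)/N'\le2n^6/N\le1/(2R)$. So \eqref{eq:welch} and
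\eqref{eq:moment} imply
\[
 \frac12\Big(\frac t{en}\Big)^{2t}\le\frac1{2R}
 \le3\max\{2b/s,\,v\sqrt t\}^{2t}.
\]
Hence $s\le Cbn/t$ or $s\le Cb^2n^2/(t\log N)$. The first bound implies
the second, as $\log N\le n$. It remains to use
$t\ge\log N/(100\Lambda)$.
\end{proof}

\begin{remark}
Our limits concern the two-sided RIP. Sparse recovery can hold under
weaker conditions \cite{DLR}, and we claim no limit for it. The exponent
$1/200$ has not been optimized, and the proof needs a very large
$n_\delta$. We do not know whether the order $n^2/L$ can be reached for
every polynomial $N$, nor whether the factor $\log(en/\log N)$ in
Theorem~\ref{thm:super} is needed. For bounded $\kappa$ it is not
needed, by Corollary~\ref{cor:upper}.
\end{remark}

\begin{thebibliography}{99}
\footnotesize

\bibitem{FHJC} A.~Fengler, S.~Haghighatshoar, P.~Jung, and G.~Caire,
``Non-Bayesian activity detection, large-scale fading coefficient
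estimation, and unsourced random access with a massive MIMO receiver,''
\emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction
to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{KM} S.~Khanna and C.~R. Murthy, ``On the restricted isometry of
the columnwise Khatri-Rao product,'' arXiv:1709.05789v3.

\bibitem{FJ} A.~Fengler and P.~Jung, ``On the restricted isometry property
of centered self Khatri-Rao products,'' arXiv:1905.09245, 2019.

\bibitem{JJ} F.~Jaensch and P.~Jung, ``Robust recovery of sparse
nonnegative weights from mixtures of positive-semidefinite matrices,''
arXiv:2003.12005, 2020.

\bibitem{WLWY} Z.~Wang, Y.-F. Liu, Z.~Wang, and W.~Yu, ``Covariance-based
activity detection in cooperative multi-cell massive MIMO: Scaling law
and efficient algorithms,'' arXiv:2311.15299, 2023.

\bibitem{ALPT} R.~Adamczak, A.~E. Litvak, A.~Pajor, and
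N.~Tomczak-Jaegermann, ``Restricted isometry property of matrices with
independent columns and neighborly polytopes by random sampling,''
\emph{Constr. Approx.}, vol.~34, 2011.

\bibitem{DLR} S.~Dirksen, G.~Lecu\'e, and H.~Rauhut, ``On the gap between
RIP-properties and sparse recovery conditions,'' arXiv:1504.05073, 2015.

\bibitem{BM} L.~Beretta and C.~Musco, ``A tight analysis of Khatri-Rao
oblivious subspace embeddings,'' arXiv:2608.28094, 2026.

\bibitem{DHWZ} G.~Dai, Y.~He, K.~Wang, and Y.~Zhu, ``Concentration of
bounded sparse chaoses and sparse Khatri-Rao embeddings,''
arXiv:2609.28875, 2026.

\bibitem{ZJC} H.~B. Zarucha, P.~Jung, and G.~Caire, ``Robustness of
covariance estimators with application in activity detection,''
arXiv:2510.07044, 2025.

\bibitem{CJ} V.~R. Cadambe and S.~A. Jafar, ``Interference alignment and
degrees of freedom of the $K$-user interference channel,'' \emph{IEEE
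Trans. Inf. Theory}, vol.~54, 2008.

\bibitem{Bol} B.~Bollob\'as, ``On generalized graphs,'' \emph{Acta Math.
Acad. Sci. Hungar.}, vol.~16, 1965.

\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp, ``Finding
structure with randomness: Probabilistic algorithms for constructing
approximate matrix decompositions,'' \emph{SIAM Rev.}, vol.~53, 2011.

\bibitem{LM} B.~Laurent and P.~Massart, ``Adaptive estimation of a
quadratic functional by model selection,'' \emph{Ann. Statist.},
vol.~28, 2000.

\bibitem{CP} E.~J. Cand\`es and Y.~Plan, ``Tight oracle inequalities for
low-rank matrix recovery from a minimal number of noisy random
measurements,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{FKS} J.~Friedman, J.~Kahn, and E.~Szemer\'edi, ``On the second
eigenvalue in random regular graphs,'' in \emph{Proc. STOC}, 1989.

\bibitem{Welch} L.~R. Welch, ``Lower bounds on the maximum cross
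correlation of signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, 1974.

\bibitem{Alon} N.~Alon, ``Perturbed identity matrices have high rank:
Proof and applications,'' \emph{Combin. Probab. Comput.}, vol.~18, 2009.

\bibitem{KST} T.~K\H ov\'ari, V.~T. S\'os, and P.~Tur\'an, ``On a problem
of K.~Zarankiewicz,'' \emph{Colloq. Math.}, vol.~3, 1954.

\end{thebibliography}
\end{document}
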